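# Which Smooth Sets Are Pareto Sets of Strongly Convex Problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a compact $C^\infty$ submanifold with corners of $\mathbb{R}^n$. We prove that $X$ is the set of global strict minimizers of an unconstrained vector problem with a $C^2$ objective, strongly cone-convex of order 2, if and only if $X$ has a geometric property that we call the two ends property. The problem can then be chosen with the Pareto order and finitely many $C^\infty$ objectives, strongly convex of every order $k\ge2$. For a compact connected planar region with smooth boundary, the criterion says that every boundary point is the origin of an open half-line that misses the region. This condition is necessary even for nonsmooth constrained convex problems. It is not sufficient in $\mathbb{R}^3$, and the number of Pareto objectives needed is unbounded even for planar regions with corners.

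*Keywords:* Vector optimization, strong convexity, strict minimizers, Pareto set, inverse problem, visibility

*2020 Mathematics Subject Classification:* 90C29, 90C25, 52A41, 52A30

## 1. Introduction and preliminaries

Gutiérrez, Jiménez and Novo [5] carried strong convexity of order $k$ over to vector functions. Throughout, $D\subset\mathbb{R}^p$ is a closed pointed convex cone with nonempty interior, $\le_D$ is the associated order, and $D^+$ is the positive polar cone. We write $\lambda f$ for $\langle\lambda,f\rangle$, and ri for the relative interior.

**Definition 1.1** ([5]). A function $f:\mathbb{R}^n\to\mathbb{R}^p$ is strongly $D$-convex of order $k$ if there is $e\in\operatorname{int}D$ such that, for all $x,y\in\mathbb{R}^n$ and $t\in[0,1]$,
$$f(tx+(1-t)y)\le_D tf(x)+(1-t)f(y)-t(1-t)\|x-y\|^ke.$$

Omitting the last term gives $D$-convexity. By the *Pareto set* of $f$ on a convex set $C$ we mean its set of global strict minimizers,
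$$\mathcal P(f,C)=\{x_0\in C:\ f(x)-f(x_0)\notin-D\ \ \forall x\in C\setminus\{x_0\}\},$$
and we put $\mathcal P(f)=\mathcal P(f,\mathbb{R}^n)$. If $f$ is differentiable and strongly $D$-convex of order $k$, then
$$\mathcal P(f)=\{x:\ \nabla(\lambda f)(x)=0\ \text{ for some }\lambda\in D^+\setminus\{0\}\}.\tag{1}$$
Indeed, every weak minimizer has such a multiplier by the separation theorem, and every point with a multiplier is a global strict minimizer of order $k$ [5, Proposition 4.7]. Thus weak minimizers, efficient points and strict minimizers of order $k$ coincide in this case.

Formula (1) recognizes the solutions of a given problem. We ask which sets can be solution sets. Several necessary conditions are known. Peleg [9] proved that efficient sets of closed convex sets are contractible. Ward [13] described the boundary of an efficient set through subproblems with few objectives. Mizota, Hamada and Ichiki [8] showed that Pareto sets of unconstrained strongly convex problems are continuous images of simplices. Following Smale [11], Hamada, Hayano, Ichiki, Kabata and Teramoto [6] proved that the Pareto set of $p$ smooth strongly convex functions is diffeomorphic to a simplex if the Jacobian has rank $p-1$ on it. This rank condition is generic when $n$ is large compared with $p$.

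These results do not decide whether a given curved simplex, or even a given smooth disc in the plane, is a Pareto set. Gebken and Peitz [2] construct objectives from prescribed Pareto critical points, but do not require convexity. Here we solve the convex inverse problem for the following class of sets, which includes the smooth simplices of [6].

**Definition 1.2.** A nonempty compact set $X\subset\mathbb{R}^n$ is a *smooth set* of dimension $m\ge1$ if it is a $C^\infty$ submanifold with corners. That is, each $z\in X$ is the origin of a $C^\infty$ chart of $\mathbb{R}^n$ in which $X$ becomes $\mathbb{R}^d_+\times\mathbb{R}^{m-d}\times\{0\}$. The number $d$ is the *depth* of $z$. The tangent cone to $X$ at $z$ is denoted by $T(z)$.

A *metric* is a $C^\infty$ field $G$ of symmetric positive definite $n\times n$ matrices defined near $X$.

**Definition 1.3.** Let $G$ be a metric and let $Z\subset X$ be compact. A point $z\in Z$ is an *end* of $Z$ if there is $v\in T(z)$ such that
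$$\langle G(z)v,w-z\rangle\ge\|w-z\|^2\qquad\forall w\in Z.\tag{2}$$
We say that $X$ has the *two ends property* for $G$ if every compact subset of $X$ with more than one point has at least two ends.

Inequality (2) says that $Z$ lies in the ball with diameter $[z,z+G(z)v]$.

Our main result, Theorem 3.4, states that a smooth set equals $\mathcal P(f)$ for some $C^2$ function $f$, strongly cone-convex of order 2, exactly when it has the two ends property for some metric. The set is recovered exactly, in its given position in $\mathbb{R}^n$. The number of objectives is not prescribed. As in Afriat's theorem on concave utilities [1], the criterion makes no reference to the unknown functions, although ours involves the choice of a metric.

In Section 2 we pass from the two ends property to functions on $X$ and back. In Section 3 we prove the characterization. In Section 4 we eliminate the metric for arcs and for planar regions, treat star-shaped sets, and give two examples that limit possible improvements.

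## 2. Ends and admissible functions

Fix a smooth set $X$ of dimension $m$. It lies in an $m$-dimensional submanifold $M\subset\mathbb{R}^n$ without boundary. To see this, choose a compactly supported smooth vector field whose value at each $z\in X$ is in $\operatorname{ri}T(z)$. Its time-one flow maps $X$ into the set of points of depth 0, and we take for $M$ the preimage of that set.

Let $T_z$ be the tangent space of $M$ at $z$. The local models of $X$ are convex, so Taylor's formula and compactness give $L>0$ with
$$\operatorname{dist}(w-z,T(z))\le L\|w-z\|^2\qquad\forall z,w\in X.\tag{3}$$

A *frame* is a pair $(g,\pi)$, where $g$ is a smooth Riemannian metric on $M$ and $\pi_z:\mathbb{R}^n\to T_z$ is a smooth field of linear projections. A metric $G$ induces a frame near $X$, by restriction and $G$-orthogonal projection, and (2) becomes
$$g_z(v,\pi_z(w-z))\ge\|w-z\|^2\qquad\forall w\in Z.\tag{4}$$
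Conversely, along $X$ every frame comes from a metric: put $\langle G(z)h,h\rangle=g_z(\pi_zh,\pi_zh)+\|h-\pi_zh\|^2$ and extend. We may therefore work with frames.

Given a frame and $u\in C^2(M)$, set
$$v_u(z)=-\operatorname{grad}_gu(z),\qquad E_u(z,w)=u(w)-u(z)-du(z)\pi_z(w-z).$$
The function $E_u(z,\cdot)$ on $M$ vanishes at $z$ together with its differential. Hence it has a well defined Hessian $H_u(z)$, a quadratic form on $T_z$. The objects $v_u$, $E_u$ and $H_u$ are linear in $u$.

**Definition 2.1.** The function $u$ is *admissible* at $z\in X$ if
$$v_u(z)\in T(z),\qquad H_u(z)\succeq0,\qquad E_u(z,w)\ge0\quad\forall w\in X.$$
It is *strictly admissible* at $z$ if
$$v_u(z)\in\operatorname{ri}T(z),\qquad H_u(z)\succ0,\qquad E_u(z,w)>0\quad\forall w\in X\setminus\{z\}.$$

The sum of an admissible and a strictly admissible function is strictly admissible. We fix a smooth convex function $\chi:\mathbb{R}\to\mathbb{R}$ with $\chi=0$ on $(-\infty,0]$ and $\chi'>0$ on $(0,\infty)$.

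**Lemma 2.2.** *Let $u\in C^2(M)$ and $y\in X$.*

(i) *If $H_u(y)\succ0$, there are $c>0$ and a neighborhood $U$ of $y$ in $M$ such that $E_u(z,w)\ge c\|w-z\|^2$ for $z\in U\cap X$ and $w\in U$. This persists under small $C^2$ perturbations of $u$ and small uniform perturbations of the frame.*

(ii) *The points where $u$ is strictly admissible form an open subset of $X$. Let $Y$ be a compact part of this subset. Then $E_u(z,w)\ge c\|w-z\|^2$ on $Y\times X$ for some $c>0$, and $u$ is strictly admissible on $Y$ for all frames uniformly close to the given one. For each $\psi\in C^2(M)$, the function $Ku+\psi$ is strictly admissible on $Y$ for all large $K$.*

(iii) *If $u(y)\le0$, then $\chi\circ u$ is admissible at $y$. If $u(y)>0$ and $u$ is strictly admissible at $y$, then so is $\chi\circ u$.*

(iv) *If $y$ minimizes $u$ on $X$ and $v_u(y)\in T(y)$, then $du(y)=0$.*

(v) *There is $v_0\in\operatorname{ri}T(y)$ with $g_y(v_0,h)\ge0$ for all $h\in T(y)$.*

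**Proof.** (i) Let $\sigma$ parametrize $M$ near $y$ and put $\xi=du(z)\pi_z$. The function $t\mapsto E_u(z,\sigma(t))$ vanishes to first order at $\sigma^{-1}(z)$, and its Hessian is $\nabla^2(u\circ\sigma)(t)-\nabla^2(\xi\circ\sigma)(t)$. This matrix depends continuously on $t$, on $\xi$ and on $u\in C^2$, so it stays uniformly positive definite near the given data.

(ii) In a chart, $v\in\operatorname{ri}T(z)$ means that finitely many strict inequalities hold for $v\in T_z$. At nearby points only some of these inequalities are required, so the condition is open. For $E_u$, use (i) when $w$ is near $z$, and continuity and compactness otherwise. The last assertion follows by regarding $u+\psi/K$ as a small perturbation of $u$.

(iii) We have $v_{\chi\circ u}(y)=\chi'(u(y))v_u(y)$. By convexity, $E_{\chi\circ u}(y,w)\ge\chi'(u(y))E_u(y,w)$ for all $w\in M$.

(iv) We have $0\le du(y)v_u(y)=-g_y(v_u(y),v_u(y))$.

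(v) Otherwise we can separate $\operatorname{ri}T(y)$ from the $g_y$-dual cone of $T(y)$ inside $T_y$. This gives $a\ne0$ such that $g_y(a,\cdot)$ is nonpositive on $T(y)$ and nonnegative on its dual. The second condition gives $a\in T(y)$, and the first then gives $g_y(a,a)\le0$, a contradiction. □

A frame is *$\kappa$-bounded* if $\|\pi_z\|\le\kappa$ and $\kappa^{-1}\|h\|^2\le g_z(h,h)\le\kappa\|h\|^2$ for all $z\in X$ and $h\in T_z$. In the next result it is essential that $\delta$ does not depend on the derivatives of the frame.

**Proposition 2.3.** *For each $\kappa\ge1$ there is $\delta>0$ with the following property. Consider a $\kappa$-bounded frame. Suppose that for all $y,w\in X$ with $\|w-y\|\ge\delta$ there is a function $u$, strictly admissible on $X$, with $u(w)>u(y)$. Then $X$ has the two ends property for this frame.*

**Proof.** Put $\delta=1/(8L(\kappa^3+1))$. Let $Z\subset X$ be compact with more than one point.

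*Case (i): $\operatorname{diam}Z\le2\delta$.* Let $z,z'\in Z$ realize the diameter and put $\xi=2(z'-z)$. From $\|w-z'\|\le\|z-z'\|$ we get $\langle\xi,w-z\rangle\ge\|w-z\|^2$ on $Z$.

Let $v$ minimize $\frac12g_z(v,v)-\langle\xi,v\rangle$ over $T(z)$. Then $g_z(v,v)=\langle\xi,v\rangle$, so $\|v\|\le\kappa\|\xi\|$. Moreover, the linear form
$$\zeta(h)=g_z(v,\pi_zh)-\langle\xi,h\rangle$$
is nonnegative on $T(z)$. Its norm is at most $4\delta(\kappa^3+1)$, so (3) gives $\zeta(w-z)\ge-\frac12\|w-z\|^2$ on $X$. Thus $2v$ satisfies (4), and $z$ is an end. By symmetry, so is $z'$.

*Case (ii): $\operatorname{diam}Z>2\delta$.* Given $y\in Z$, some point of $Z$ is at distance at least $\delta$ from $y$. The corresponding function $u$ attains its maximum on $Z$ at a point $z\ne y$. For $w\in Z$, Lemma 2.2(ii) gives
$$g_z(v_u(z),\pi_z(w-z))=E_u(z,w)+u(z)-u(w)\ge c\|w-z\|^2.$$
So $Z$ has an end different from any prescribed point, and hence has two ends. □

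The next theorem goes in the opposite direction. Its proof examines the set where no function of a given cone is strict. This device comes from the study of minimal kernels and cores in pluripotential theory; see Slodkowski and Tomassini [10] and Harvey and Lawson [7].

**Theorem 2.4.** *Suppose that $X$ has the two ends property for a frame, and let $y\in X$. There is $u\in C^\infty(M)$ which is admissible on $X$, is strictly admissible on $X\setminus\{y\}$, and satisfies $u(w)>u(y)$ for all $w\in X\setminus\{y\}$.*

**Proof.** Let $\mathcal C$ be the set of $u\in C^\infty(M)$ that are admissible on $X$ and satisfy $du(y)=0$. It is a closed convex cone. Let $O$ be the open subset of $X$ on which some member of $\mathcal C$ is strictly admissible. Countably many members suffice to cover $O$. Their sum, with sufficiently small positive coefficients, converges in $C^\infty(M)$. It gives a single $u\in\mathcal C$ that is strictly admissible on $O$.

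Put $Z=(X\setminus O)\cup\{y\}$ and suppose that $Z\neq\{y\}$. Then $Z$ has an end $z\ne y$, and $z\notin O$. Let $v$ satisfy (4), and let $v_0$ be given by Lemma 2.2(v) at $z$. By (3), $g_z(v_0,\pi_z(w-z))\ge-c_0\|w-z\|^2$ on $X$ for some $c_0$. Replacing $v$ by $2v+\varepsilon v_0$ with $\varepsilon>0$ small, we may therefore assume that $v\in\operatorname{ri}T(z)$.

For $\eta>0$ define
$$\psi(w)=\eta-g_z(v,\pi_z(w-z))+\tfrac12\|w-z\|^2.\tag{5}$$
Then $v_\psi(z)=v$ and $E_\psi(z,w)=\frac12\|w-z\|^2$. So $\psi$ is strictly admissible on an open neighborhood $U$ of $z$ in $X$, which does not depend on $\eta$. On $Z$ we have $\psi(w)\le\eta-\frac12\|w-z\|^2$. Choose $\eta$ so small that $\psi<0$ on $(Z\setminus U)\cup\{y\}$.

By Lemma 2.2(iii), $\chi\circ\psi$ is admissible on $U\cup\{w\in X:\psi(w)<0\}$ and strictly admissible at $z$. It also vanishes near $y$. The rest of $X$ is a compact subset of $O$. Hence, for large $K$, the function $Ku+\chi\circ\psi$ belongs to $\mathcal C$ and is strictly admissible at $z$. This contradicts $z\notin O$, so $O\supset X\setminus\{y\}$.

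Finally, $u(w)-u(y)=E_u(y,w)\ge0$ on $X$. If equality held at some $w\ne y$, Lemma 2.2(iv) would give $du(w)=0$. Then $E_u(w,y)=0$, contrary to strict admissibility at $w$. □

**Corollary 2.5.** *If $X$ has the two ends property for a frame, it has this property for every frame sufficiently close to it, uniformly on $X$.*

**Proof.** Let $y\ne w$ in $X$ and take $u$ from Theorem 2.4. Formula (5), with $z=y$ and any $v\in\operatorname{ri}T(y)$, gives a function $\psi$ that is strictly admissible near $y$. For large $K$, the function $Ku+\psi$ is strictly admissible on all of $X$ and is larger at $w$ than at $y$.

Choose $\kappa$ so that all nearby frames are $\kappa$-bounded, and take $\delta$ from Proposition 2.3. By compactness, finitely many of these functions serve all pairs with $\|w-y\|\ge\delta$. They remain strictly admissible for nearby frames, so Proposition 2.3 applies. □

## 3. Strong convexity and Pareto sets

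Theorem 2.4 provides one function for each point of $X$. To obtain $X$ exactly from finitely many functions, we first adjust the frame at the corners.

For each $z\in X$ and each local boundary face through $z$, average the chart coordinates that define this face, using one fixed partition of unity. At a point of depth $d$ this gives $d$ germs of *boundary functions* $x_1,\dots,x_d$ on $M$. Their differentials are independent, and $X=\{x_1\ge0,\dots,x_d\ge0\}$ near the point. The choice is coherent: the boundary functions at a nearby point of $X$ are those $x_j$ that vanish there.

Put $V_j=\operatorname{grad}_gx_j$. Then
$$v_u(z)\in T(z)\iff V_ju(z)\le0\ \text{ whenever }x_j(z)=0.\tag{6}$$

We call the frame *straight* at $z$ if $x=(x_1,\dots,x_d)$ can be completed to local coordinates $(x,s)$ on $M$ such that $V_js_i=0$ for all $i,j$, and the positive definite matrix $\Gamma=(V_jx_l)_{j,l}$ depends only on $s$. In that case we put $\ell=\Gamma(s)^{-1}x$. Then $(\ell,s)$ are also coordinates, and in them $V_j=\partial/\partial\ell_j$.

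Straightness is an open condition on $z$. Indeed, at a nearby point where exactly the $x_j$ with $j\in J$ vanish, we can complete them by $s$ and the $\ell_l$ with $l\notin J$.

**Lemma 3.1.** *Every frame can be approximated, uniformly on $X$, by frames that are straight at every point of $X$.*

**Proof.** We keep $\pi$ and modify $g$ by descending induction on the depth $d\ge1$. There is nothing to prove at depth 0.

Suppose that the frame is straight at all points of depth greater than $d$. Let $\Sigma$ be the submanifold of points of depth $d$. By openness, the set $\Sigma_0\subset\Sigma$ where the frame is not straight is compact.

To a small $g$-normal vector $\sum t_jV_j(z)$ at $z\in\Sigma$, assign the image of $z$ under the time-one flow of $\sum t_jV_j$. This does not depend on the numbering of the boundary functions. Near $\Sigma_0$ it defines a tubular neighborhood of $\Sigma$ in $M$, with projection $\rho$. The cotangent space splits there into the span of the $dx_j$ and the space of covectors that vanish on the fibers of $\rho$. Writing $\alpha,\beta$ for covectors of the second kind, define a Riemannian metric $\tilde g$ through its dual:
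$$\tilde g^*(dx_j,dx_l)=g^*(dx_j,dx_l)\circ\rho,\qquad\tilde g^*(dx_j,\alpha)=0,\qquad\tilde g^*(\alpha,\beta)=g^*(\alpha,\beta).$$

At points of $\Sigma$ the metric $\tilde g$ equals $g$. It is straight there, as we see by taking for $s$ coordinates of $\Sigma$ composed with $\rho$. If $g$ is already straight at such a point, then $\rho(x,s)=(0,s)$ in its straight coordinates, and $\tilde g=g$ on a whole neighborhood of that point.

Let $\theta:M\to[0,1]$ be a cutoff function equal to 1 near $\Sigma_0$, supported in a small neighborhood of $\Sigma_0$ that avoids the deeper points. Then $(1-\theta)g+\theta\tilde g$ is straight at all points of depth at least $d$. It is as close to $g$ as we wish if the support is small enough. □

**Lemma 3.2.** *Suppose that $X$ has the two ends property for a frame that is straight at every point. There are $F_1,\dots,F_p\in C^\infty(M)$ such that, for all $i$ and all $z\in X$,*
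$$v_{F_i}(z)\in T(z),\qquad H_{F_i}(z)\succ0,\qquad E_{F_i}(z,w)>0\quad\forall w\in X\setminus\{z\},\tag{7}$$
*and such that every point of $X$ is a critical point on $M$ of a convex combination of the $F_i$.*

**Proof.** Fix $y\in X$ and straight coordinates $(x,s)$ centered at $y$. Put
$$\psi=\tfrac12\langle x,\Gamma(s)^{-1}x\rangle+\tfrac12\|s\|^2,\qquad\psi_{a,b}=\psi-\langle a,\ell\rangle-\langle b,s\rangle,$$
where $(a,b)\in Q=[0,\varepsilon]^d\times[-\varepsilon,\varepsilon]^{m-d}$. Extend $\psi,\ell,s$ smoothly to $M$ without changing them near $y$. Near $y$ we have $V_j\psi_{a,b}=x_j-a_j$. Also $d\psi(y)=0$ and $H_\psi(y)\succ0$. By (6) and Lemma 2.2(i), there are $\varepsilon,r>0$ such that every $\psi_{a,b}$ satisfies (7) when $z$ and $w$ are restricted to distance at most $2r$ from $y$.

Take $u$ from Theorem 2.4 and put $\Theta=\chi(u-u(y)-\eta)$. Here $\eta>0$ is so small that $\Theta(w)>0$ for all $w\in X$ with $\|w-y\|\ge r$. The function $\Theta$ vanishes near $y$, is admissible on $X$, and is strictly admissible where it is positive.

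If $z\ne w$ and $\Theta(w)>0$, then $E_\Theta(z,w)>0$. This follows from strict admissibility when $\Theta(z)>0$, and from $E_\Theta(z,w)=\Theta(w)$ otherwise. Hence $E_\Theta$ has a positive lower bound on the pairs in $X\times X$ with $\|z-y\|\le r$ and $\|w-y\|\ge2r$.

For large $K$, the finitely many functions $\psi_{a,b}+K\Theta$, with $(a,b)$ a vertex of $Q$, satisfy (7) on all of $X$. For $\|z-y\|\le r$ this follows from the preceding estimates. For $\|z-y\|\ge r$ it follows from Lemma 2.2(ii).

Now let $z\in X$ be near $y$, and write $d\psi(z)=\sum a_j\,d\ell_j(z)+\sum b_i\,ds_i(z)$. Then $a_j=V_j\psi(z)=x_j(z)\ge0$, and $(a,b)\to0$ as $z\to y$. So $(a,b)\in Q$, and $z$ is a critical point of $\psi_{a,b}+K\Theta$. This function is a convex combination of the vertex functions. Finitely many such neighborhoods cover $X$, and we collect their vertex functions. □

The following extension lemma uses the standard extension and smoothing arguments for convex functions; compare Ghomi [3, 4].

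**Lemma 3.3.** *If $F\in C^\infty(M)$ satisfies* (7) *on $X$, there is $\phi\in C^\infty(\mathbb{R}^n)$, strongly convex of every order $k\ge2$, with $d\phi(z)=dF(z)\pi_z$ for all $z\in X$.*

**Proof.** Let $R$ be the tubular retraction onto $M$ whose fibers lie in the spaces $z+\ker\pi_z$. Near $X$ put
$$\phi_0(x)=F(R(x))+K\|x-R(x)\|^2.$$
For $z\in X$ we have $d\phi_0(z)=dF(z)\pi_z$, and the Hessian of $\phi_0$ restricted to $T_z$ is $H_F(z)$. The Hessian of the second term is $h\mapsto2K\|h-\pi_zh\|^2$, whose kernel is $T_z$. By compactness, $\nabla^2\phi_0$ is positive definite on $X$ for large $K$.

There are then $c>0$ and a compact neighborhood $Y$ of $X$ in $\mathbb{R}^n$ such that
$$\phi_0(w)\ge\phi_0(z)+d\phi_0(z)(w-z)+c\|w-z\|^2\qquad\forall z,w\in Y.\tag{8}$$
For close pairs this follows from the Hessian bound. For the other pairs it follows from $E_F>0$ and continuity.

For $w\in\mathbb{R}^n$, let $\phi_1(w)$ be the maximum over $z\in Y$ of the right side of (8). Then $\phi_1=\phi_0$ on $Y$, and $\phi_1-c\|\cdot\|^2$ is convex. The mollifications $\phi_{1,\varepsilon}$ have Hessian at least $2cI$ and converge to $\phi_1$ in $C^2$ on compact subsets of $\operatorname{int}Y$. Take a cutoff function $\theta$ supported in $\operatorname{int}Y$ and equal to 1 near $X$. For small $\varepsilon$, the function $\phi_2=\theta\phi_1+(1-\theta)\phi_{1,\varepsilon}$ is smooth, equals $\phi_0$ near $X$, and has Hessian at least $cI$.

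Finally put $\phi(x)=\phi_2(x)+\omega(\|x\|^2)$. Here $\omega$ is smooth, convex and nondecreasing, $\omega(\|x\|^2)=0$ near $X$, and $\omega'(t)\ge\exp t$ for large $t$. Comparing Hessians shows that, for each $k\ge2$, the function $\phi-c_k\|\cdot\|^k$ is convex for some $c_k>0$. Since $\|\cdot\|^k$ is strongly convex of order $k$ [5, Example 2.7], so is $\phi$. □

**Theorem 3.4.** *For a smooth set $X\subset\mathbb{R}^n$, the following statements are equivalent.*

(a) *$X=\mathcal P(f)$ for some $p$, some cone $D\subset\mathbb{R}^p$, and some $f\in C^2(\mathbb{R}^n,\mathbb{R}^p)$ that is strongly $D$-convex of order 2.*

(b) *$X$ has the two ends property for some metric.*

(c) *$X=\mathcal P(f)$ for some $p$, with $D=\mathbb{R}^p_+$ and with components $f_1,\dots,f_p\in C^\infty(\mathbb{R}^n)$ that are strongly convex of every order $k\ge2$.*

**Proof.** The implication (c) ⇒ (a) is immediate.

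(b) ⇒ (c). By Corollary 2.5 and Lemma 3.1, we may assume that the frame is straight at every point. Take $F=(F_1,\dots,F_p)$ from Lemma 3.2, and let $f_i$ be given by Lemma 3.3 for $F_i$. Then $d(\lambda f)(z)=d(\lambda F)(z)\pi_z$ on $X$. By (1) and Lemma 3.2, $X\subset\mathcal P(f)$.

Conversely, let $\lambda\in\mathbb{R}^p_+\setminus\{0\}$ and let $z$ minimize $\lambda F$ on $X$. By (7) and Lemma 2.2(iv), $d(\lambda F)(z)=0$. So the unique critical point of $\lambda f$ is $z\in X$. Thus $\mathcal P(f)\subset X$.

(a) ⇒ (b). For $\lambda\in D^+\setminus\{0\}$, let $x(\lambda)$ be the minimizer of $\lambda f$ and put $A_\lambda=\nabla^2(\lambda f)(x(\lambda))$. The map $x(\cdot)$ is continuous, and its image is $X$ by (1). The matrices $A_\lambda$ with $\|\lambda\|=1$ form a compact set of positive definite matrices. Regarded as constant metrics, they induce frames that are $\kappa$-bounded for a common $\kappa$. Take $\delta$ from Proposition 2.3.

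We claim that each $y\in X$ admits one of these frames for which all functions $\mu f|_M$, $\mu\in\operatorname{int}D^+$, are strictly admissible at $y$.

Choose $h\in\operatorname{ri}T(y)$ and points $w_j=y+t_jh+o(t_j)$ of $X$, with $t_j\downarrow0$. Write $w_j=x(\lambda_j)$ with $\|\lambda_j\|=1$. We may assume that $\lambda_j\to\lambda$, so that $x(\lambda)=y$. Define the linear map
$$B\mu=-A_\lambda^{-1}\nabla(\mu f)(y).$$
For $\mu\in D^+$, the implicit function theorem shows that $B\mu$ is the right derivative of $t\mapsto x(\lambda+t\mu)$ at 0. Hence $B(D^+)\subset T(y)$. Moreover,
$$0=\nabla(\lambda_jf)(w_j)=\nabla(\lambda_jf)(y)+t_jA_\lambda h+o(t_j),$$
so $B(\lambda_j/t_j)\to h$. Therefore $B\mu_0\in\operatorname{ri}T(y)$ for some $\mu_0\in D^+$. If $\mu\in\operatorname{int}D^+$, then $\mu-\varepsilon\mu_0\in D^+$ for some $\varepsilon>0$, and so $B\mu\in\operatorname{ri}T(y)$.

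Use the frame of $A_\lambda$ and put $u=\mu f|_M$. Since $B\mu$ is tangent to $M$, we have $v_u(y)=B\mu$ and $du(y)\pi_y=d(\mu f)(y)$. Strong convexity now gives $E_u(y,w)\ge c\|w-y\|^2$ on $M$. This proves the claim.

If $y\ne w$ lie in $X$, then $\mu f(w)>\mu f(y)$ for some $\mu\in\operatorname{int}D^+$, obtained by perturbing a multiplier of $y$. By compactness, a finite family $\mathcal F$ of such functions serves all pairs with $\|w-y\|\ge\delta$.

By the claim and Lemma 2.2(ii), $X$ has a finite open cover such that, on each member, one $\kappa$-bounded frame makes all of $\mathcal F$ strictly admissible. Average the dual metrics $g^*$ and the projections $\pi$ of these frames with a subordinate partition of unity. The result is a $\kappa$-bounded frame. At each point, $v_u$ is linear in $g^*$, while $E_u$ and $H_u$ are affine in $\pi$. So all members of $\mathcal F$ are strictly admissible on $X$ for the averaged frame, and Proposition 2.3 gives (b). □

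Theorem 3.4 complements [6] by determining which smoothly embedded simplices occur when the number of objectives is free. It also shows that, in the setting of (a), general ordering cones produce no smooth Pareto sets beyond those of the Pareto order.

## 4. Visibility conditions

We first record three direct consequences. A smooth set is called *realizable* if it satisfies the conditions of Theorem 3.4.

**Corollary 4.1.**

(i) *A smooth embedded arc $\gamma:[0,1]\to\mathbb{R}^n$ is realizable if and only if each of its points lies on a hyperplane that is transversal to the arc there and meets it nowhere else.*

(ii) *Let $X$ be a compact $n$-dimensional region with smooth boundary and outer unit normal $\nu$. If $\langle z,\nu(z)\rangle>0$ on $\partial X$, then $X$ is realizable.*

(iii) *If $X$ is realizable and $\tau$ is a projective transformation whose affine denominator $l$ is positive on $X$, then $\tau(X)$ is realizable.*

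**Proof.** (i) Applied to two-point sets, the two ends property gives $\pi_z(w-z)\ne0$ for $w\ne z$. So $z+\ker\pi_z$ is a hyperplane of the required kind.

Conversely, the hypothesis gives for each $t$ a linear form $\xi$ that is positive on $\gamma'(t)$ and on all quotients $(\gamma(s)-\gamma(t))/(s-t)$. This condition is convex in $\xi$ and open in $(t,\xi)$, so $\xi$ can be chosen smoothly in $t$. For a frame with $\ker\pi_{\gamma(t)}=\ker\xi(t)$, the first and last points of any compact subset are ends.

(ii) Choose a metric with $G^{-1}=zz^T+I-\nu\nu^T$ on $\partial X$. At a boundary point, $G^{-1}\xi\in T(z)$ exactly when $\langle\xi,z\rangle\le0$. Let $Z\subset X$ be compact, with $y\in Z$ and $Z\ne\{y\}$.

If $Z\not\subset[0,y]$, choose a point $c$ from which some point of $Z$ is farther than both $0$ and $y$. Let $z$ be a farthest point of $Z$ from $c$. Then $\xi=2(c-z)$ satisfies $\langle\xi,w-z\rangle\ge\|w-z\|^2$ on $Z\cup\{0\}$, so $z\ne y$ is an end. If $Z\subset[0,y]$, the point of $Z$ farthest from $y$ is interior to $X$ and is an end.

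(iii) We have $\tau(w)-\tau(z)=\frac{l(z)}{l(w)}\,d\tau(z)(w-z)$. Hence $\tau$ sends ends to ends for the transported metric. □

The next lemma requires neither smoothness nor strong convexity.

**Lemma 4.2.** *Let $f$ be $D$-convex on a convex set $C$, let $X=\mathcal P(f,C)$, and let $z\in X\cap\partial X$. There is a unit vector $a$ such that $f(z)\le_Df(z+ta)$ whenever $t>0$ and $z+ta\in C$. In particular, $z+ta\notin X$ for all $t>0$.*

**Proof.** If $z\in\partial C$, take an outer normal to $C$.

Otherwise choose $x_j\in C\setminus X$ tending to $z$, and $x_j'\in C\setminus\{x_j\}$ with $f(x_j')\le_Df(x_j)$. We may assume that $a_j=(x_j-x_j')/\|x_j-x_j'\|$ converges to some $a$. For small fixed $t>0$, convexity gives $f(x_j)\le_Df(x_j+ta_j)$. As $f$ is continuous on $\operatorname{int}C$, we obtain $f(z)\le_Df(z+ta)$ for small $t$. Convexity extends this to all feasible $t>0$. □

We say that an $n$-dimensional smooth set $X\subset\mathbb{R}^n$ is *visible* if for each $z\in\partial X$ there is $v\in T(z)$ with $z-tv\notin X$ for all $t>0$. At points of depth 1 the requirement $v\in T(z)$ is automatic. A similar property of polygons is known as weak external visibility [12].

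**Theorem 4.3.** *A connected two-dimensional smooth set $X\subset\mathbb{R}^2$ is realizable if and only if it is visible. If $\partial X$ has no corners, these conditions are also equivalent to $X=\mathcal P(f,C)$ for some convex set $C$, some cone $D$ and some $D$-convex function $f$ on $C$.*

**Proof.** Suppose that $X$ is realizable. Let $z\in\partial X$ and take $v_0\ne0$ from Lemma 2.2(v). If $w=z-tv_0\in X$ with $t>0$, then $z$ is not an end of $\{z,w\}$, contrary to the two ends property. So $X$ is visible. In view of Lemma 4.2, it remains to show that a visible $X$ has the two ends property.

*Step 1: choice of the metric.* For $z\in\partial X$ let
$$\mathcal V(z)=\{v\in\operatorname{int}T(z):\ z-tv\notin X\ \ \forall t>0\}.$$
If $v_1\in\operatorname{int}T(z)$, the boundary functions decrease strictly near $z$ in all directions close to $-v_1$. This controls the initial part of a half-line, and compactness of $X$ controls the rest. It follows that $\{(z,v):v\in\mathcal V(z)\}$ is open in $\partial X\times\mathbb{R}^2$. It also follows that $v+\varepsilon v_1\in\mathcal V(z)$ for small $\varepsilon>0$ if $v$ is given by visibility.

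The set $\mathcal V(z)$ is convex. Indeed, the half-lines of two of its vectors bound a convex sector. The connected set $X\setminus\{z\}$ misses the boundary of this sector and has points outside it, so it misses the whole sector.

A partition of unity now gives a smooth field $v$ on $\mathbb{R}^2$ with $v(z)\in\mathcal V(z)$ on $\partial X$. For some $\alpha\in(0,\pi/2)$ and all $z\in\partial X$, the closed cone $W(z)$ of vectors making an angle at most $\alpha$ with $v(z)$ lies in $\mathcal V(z)\cup\{0\}$.

Put $G=(vv^T+\varepsilon I)^{-1}$. For $\nu\in T(z)^+$ we have
$$G^{-1}\nu=\langle v,\nu\rangle v+\varepsilon\nu,\qquad\langle v,\nu\rangle\ge\|v\|\|\nu\|\sin\alpha.$$
Thus $G(z)^{-1}T(z)^+\subset W(z)$ on $\partial X$ if $\varepsilon$ is small. By duality,
$$\xi\in W(z)^+\ \Longrightarrow\ G(z)^{-1}\xi\in T(z).\tag{9}$$

Suppose now that a compact set $Z\subset X$ with more than one point has no end other than some $y\in Z$. Let $S$ be the convex hull of $Z$, and write $R_z=\{z-tv(z):t>0\}$ for $z\in\partial X$.

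*Step 2: every extreme point $z\ne y$ of $S$ lies on $\partial X$, and $R_z$ meets $\operatorname{int}S$.* The tangent cone $T_S$ of $S$ at $z$ is a half-line or a sector of angle at most $\pi$. Each of its bounding half-lines either contains a nonzero point of $Z-z$, or is a limit of directions from $z$ to points of $Z$ tending to $z$. In the latter case it lies in $T(z)$.

If $z\in\partial X$, neither kind of half-line lies in $-W(z)$. So the connected set $-W(z)\setminus\{0\}$ either lies in $\operatorname{int}T_S$, which gives the assertion, or misses $T_S$.

If the assertion fails, there is therefore a nonzero $\xi\in T_S^+$ such that either $z\in\operatorname{int}X$, or $\xi$ is strictly positive on $W(z)\setminus\{0\}$. The face of $S$ on which $\xi$ is minimal is a segment $[z,z^*]$, possibly a point. For $t>0$ let $z_t$ minimize $\langle\xi,w\rangle-t\|w-z^*\|^2$ on $Z$. As $t\downarrow0$, the cluster points of $z_t$ lie on this face, and $\|z_t-z^*\|\ge\|z-z^*\|$. Hence $z_t\to z$. The vector $\xi_t=\xi-2t(z_t-z^*)$ satisfies
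$$\langle\xi_t,w-z_t\rangle\ge t\|w-z_t\|^2\qquad\forall w\in Z.$$
For small $t$, either $z_t\in\operatorname{int}X$ or $\xi_t\in W(z_t)^+$. By (9), $z_t$ is an end different from $y$, a contradiction.

*Step 3: an infinite descent.* For an extreme point $z\ne y$, let $q(z)$ be the point where $R_z$ leaves $S$. The chord $[z,q(z)]$ avoids $y$ and cuts $S$ into two closed parts. Let $S_z$ be the part not containing $y$.

Since $q(z)\notin X$, it lies strictly inside an edge $[z',z'']$ of $S$. The extreme points $z'$ and $z''$ lie on opposite sides of the chord. Name them so that $z'\in S_z$.

We claim that $R_{z'}$ misses $[z,q(z)]$. It misses $z$ because $z\in X$, and it misses $q(z)$ because it enters $\operatorname{int}S$. Suppose that it crosses the chord at another point $w$. The parts of $R_z$ and $R_{z'}$ from $w$ onward miss $X$ and bound a convex sector that does not contain $z$. This sector contains $z''$, because for some $t>0$
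$$z''-w=(1+t)(q(z)-w)+t(w-z').$$
This contradicts the connectedness of $X$ and proves the claim.

It follows that $S_{z'}\subset S_z$ and that $S_{z'}$ misses the segment $(z',q(z)]$. Hence
$$\operatorname{length}(\partial S\cap S_{z'})\le\operatorname{length}(\partial S\cap S_z)-\operatorname{dist}(q(z),X).\tag{10}$$

Start from an extreme point $z_0\ne y$ and iterate $z\mapsto z'$. All the points obtained are extreme points of $S$ lying in $S_{z_0}$. Such points form a compact set, since $S$ is planar. The map $q$ is continuous on this set, because the half-lines meet $\operatorname{int}S$. So the distance in (10) has a positive lower bound, and the lengths eventually become negative. This contradiction completes the proof. □

Thus, for connected planar regions with smooth boundary, constraints, nondifferentiability and the absence of strong convexity add no new Pareto sets. Ward's results [13] describe the efficient set of a given planar problem, while Theorem 4.3 decides from the region alone whether a problem exists.

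The last two examples share a construction. Take finitely many pairwise disjoint closed half-lines $z_i+\mathbb{R}_+a_i$, with $\|a_i\|=1$, and a closed ball containing the $z_i$ in its interior. Let $X_\varepsilon$ be this ball with the open paraboloids
$$\Pi_i=\{z_i+ta_i+h:\ h\perp a_i,\ \|h\|^2<\varepsilon t\}$$
removed. For small $\varepsilon$ it is a connected smooth set. It is visible: use the direction $a_i$ on $\partial\Pi_i$, and the outer normal on the rest of the sphere. A half-line from $z_i$ that misses $X_\varepsilon$ must stay in $\Pi_i$ until it leaves the ball. Its direction therefore tends to $a_i$ as $\varepsilon\to0$.

**Example 4.4.** *Visibility is not sufficient in $\mathbb{R}^3$.* Let $z_1,\dots,z_4$ be the vertices of a tetrahedron, and choose pairwise disjoint half-lines from them through its interior. Suppose that $X_\varepsilon=\mathcal P(f,C)$ for a $D$-convex $f$ and small $\varepsilon$. Fix $\lambda\in\operatorname{int}D^+$ and a vertex $z_i$ at which $\lambda f$ is largest.

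Lemma 4.2 gives an interior point $w$ of the tetrahedron with $f(z_i)\le_Df(w)$. Since $z_i$ is a strict minimizer, $f(w)\ne f(z_i)$. Hence $\lambda f(w)>\lambda f(z_i)$, contrary to convexity. So $X_\varepsilon$ is not the Pareto set of any convex problem.

**Example 4.5.** *The number $p$ in Theorem 3.4(c) is unbounded for $n=2$.* Let $z_1,\dots,z_N$ be distinct points of a circle, and let $a_i$ be the counterclockwise unit tangents. For small $\varepsilon$, the set $X_\varepsilon$ is realizable by Theorem 4.3. Let $f_1,\dots,f_p$ realize it as in (c).

At $z_i$, Lemma 4.2 gives a direction $a$ near $a_i$ with $\langle\nabla f_j(z_i),a\rangle\ge0$ for all $j$. The line $z_i+\mathbb{R}a$ leaves the other $N-1$ points on one side. By (1), either some objective is minimized at $z_i$, or two objectives have nonzero gradients that are orthogonal to $a$ and point in opposite directions. The first alternative occurs for at most $p$ indices.

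A given pair $(f_j,f_l)$ serves at most two indices. Otherwise three of the points would be Pareto points of this pair, ordered in opposite ways by $f_j$ and $f_l$. By convexity, the line at the middle point would then separate the other two. Therefore $N\le p+2\binom p2=p^2$.

Theorem 3.4 does not cover singular sets or a prescribed number of objectives. We also do not know whether, for $n\ge3$, a region with smooth boundary can be the Pareto set of a nonsmooth convex problem without being realizable.
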